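\documentclass{elsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algcompatible}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{proposition}{\bf{Proposition}}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
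\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Optimal Tracking Regret of Sketched Newton-Raphson Methods under a Drifting Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A decision-maker tracks the root of $n$ equations whose right-hand side drifts, and reads only $\tau$ uniformly sampled equations per round. The tracking regret is the cumulative distance to the root. On an affine system with condition number $\kappa$, the unsketched Newton method has tracking regret equal to the path length $V_T$ of the roots. The online sketched Newton-Raphson method can pay $\kappa^2(n-\tau)/\tau$ times as much. We determine the best possible dependence on $\kappa$ when the matrix is fixed and known and the drift is independent of the sketches. For fixed $n$ and $\tau<n$, the optimal factor in front of $V_T$ is $\Theta(\kappa^{2/3})$ if $\tau\ge n/2$ and $\Theta(\kappa/\log\kappa)$ if $\tau<n/2$. This threshold disappears if the drift is measured in root mean square, or if the sketches are Gaussian. In both cases the optimal factor is $\Theta((n/\tau)\kappa^{2/3})$, uniformly over $n\ge16$ and $\tau\le3n/4$. The lower bounds apply to all algorithms, regardless of time and memory. The upper bounds come from pooling many sketches into one Newton step. They extend to known nonlinear Lipschitz systems with a drifting right-hand side on which the unsketched Newton step is a contraction.
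\end{abstract}

\end{frontmatter}

\section{Introduction}

In online root-finding, a decision-maker commits to a point, receives information about the current system of equations, and then faces a new system. Online convex optimization (OCO) leads to this problem through its optimality conditions. Newton's method is attractive here because its ability to track does not deteriorate when the equations are badly scaled or nearly dependent~\cite{ONM}.

Sketching makes the Newton step cheaper by using only $\tau$ equations at a time~\cite{SNR}. Lupien, Pun, Diouane, Shames and Lesage-Landry~\cite{OSNR} introduced the online sketched Newton-Raphson method (\texttt{OSNR}). Under a strong quasar-convexity assumption, they proved that its regret is $\mathcal O(V_T+1)$, as for the unsketched method. The hidden constant, however, depends on the conditioning. This work asks how much of that dependence is due to the algorithm, and how much must be paid by every method that sees only the sketches.

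Let $\xx_t\in\mathbb R^n$ be the decision at time $t$ and let $\xx_t^*$ be the root of
\begin{equation}\label{eq:model}
\bF_t(\xx)=h(\xx)-\bb_t .
\end{equation}
The map $h$ is fixed and known, and $\bb_t$ drifts. The range equations and the power flow optimality conditions behind the two examples of~\cite{OSNR} have this additive form. We study the \emph{tracking regret}
\[
\R(T)=\sum_{t=1}^T\norm{\xx_t-\xx_t^*}.
\]
It bounds the dynamic regret of every Lipschitz loss minimized at $\xx_t^*$, and all three regret bounds of~\cite{OSNR} are derived from it. With $\delta_t=\norm{\xx_t^*-\xx_{t-1}^*}$, we measure the drift by
\[
V_T=\sum_{t=1}^T\delta_t\qquad\text{or}\qquad Q_T=\Big(T\sum_{t=1}^T\delta_t^2\Big)^{1/2}.
\]
We have $V_T\le Q_T$, with equality when the root moves at constant speed.

Consider $h(\xx)=\bA\xx$ with $\bA\in\mathbb R^{n\times n}$ of condition number at most $\kappa$, and a drift independent of the sketches. The unsketched Newton method has $\R(T)=V_T$. For \texttt{OSNR}, the ratio $\E[\R(T)]/V_T$ can approach $1+\kappa^2(n-\tau)/\tau$ or more (Proposition~\ref{prop:osnr}). Theorems~\ref{thm:upper}--\ref{thm:burst} bound the optimal worst-case ratio as follows.
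\begin{center}
\begin{tabular}{llccc}
\hline
Sketch & Size & Drift & Lower bound & Upper bound\\
\hline
uniform & $n/2\le\tau\le(1-\alpha)n$ & $V_T$ & $c_\alpha\kappa^{2/3}$ & $C\kappa^{2/3}$\\
uniform & $\tau<n/2$ & $V_T$ & $c_\tau\frac{\kappa}{\log2\kappa}$ & $C\frac n\tau\frac{\kappa}{\log2\kappa}$\\
uniform & $\tau\le(1-\alpha)n$ & $Q_T$ & $c_\alpha\frac n\tau\kappa^{2/3}$ & $C\frac n\tau\kappa^{2/3}$\\
Gaussian & $\tau\le(1-\alpha)n$, $n\ge4/\alpha$ & $V_T$ & $c_\alpha\frac n\tau\kappa^{2/3}$ & $C\frac n\tau\kappa^{2/3}$\\
\hline
\end{tabular}
\end{center}
Here $\alpha\in(0,1/2]$ is arbitrary, $C$ is absolute, and the other constants are positive and depend only on their subscripts. The constant $c_\tau$ is not uniform in $\tau$. For the second line we also prove the dimension-free lower bound $c_\varepsilon(n/\tau)\kappa^{1-\varepsilon}$ when $\varepsilon\in(0,1)$ and $\tau/n\le2^{-3-2/\varepsilon}$.

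Thus omitting even one equation per round makes the tracking regret depend on the conditioning. In fixed dimension, the optimal exponent of $\kappa$ jumps from $2/3$ to $1$ when the sketch percentage falls below $50\%$. The effect of the sketching distribution, a question raised in~\cite{OSNR}, can be a power of $\kappa$.

\emph{Related work.}
On affine systems, \texttt{OSNR} is the sketch-and-project method~\cite{GR}. For a fixed system, sharp rates are given in~\cite{DR}, momentum reduces the dependence on $\kappa$ from quadratic to linear~\cite{LW}, and averaging handles inconsistent equations~\cite{EGW}. With full gradients, regret linear in $V_T$ is proved in~\cite{Mokhtari}, and tracking bounds for first-order methods, including lower bounds, in~\cite{Madden}. We know of no earlier determination of the optimal dependence on $\kappa$ for tracking from sketches. Exponents such as $2/3$ are familiar from balancing drift against observation noise~\cite{BGZ}. Our observations are exact, and the noise comes from reading different equations at different times.

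Our algorithms combine the estimator of~\cite{SEGA} with Huber's location estimator~\cite{Huber}, computed by centered clipping~\cite{KHJ}. That clipping does not bias symmetric noise is well known, see, e.g.,~\cite{CWH}. The closest precedent for the threshold is a result of Simons~\cite{Simons}: the mean of an integrable sum of two possibly non-integrable variables is determined by their marginals, while for three variables it is not. See also~\cite{PRWW}. Section~\ref{ssec:burst} builds a quantitative version in which $2\tau+1$ variables hide their sum from all $\tau$-dimensional marginals. A threshold at one half also occurs in population recovery from erasures~\cite{PSW}.

Section~\ref{sec:background} gives the definitions and assumptions. Section~\ref{sec:step} analyzes the pooled step. Section~\ref{sec:algo} presents the algorithms and their regret, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

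\section{Background}\label{sec:background}

\subsection{Definitions}

Let $h:\mathbb R^n\to\mathbb R^m$ and $\bb_t=h(\xx_t^*)$. The roots are chosen before the sketches are drawn. The starting point is $\xx_0$, and we set $\xx_0^*=\xx_0$, so that $V_T$ includes the initial error.

In round $t$, the decision-maker plays $\xx_t$ and then observes a sketch $\bS_t\in\mathbb R^{m\times\tau}$ and the vector $\bS_t^\top\bF_t(\xx_t)$. As $h$ is known, this amounts to observing $\bS_t^\top\bb_t$, and it includes everything used by the \texttt{OSNR} update. Let $\rho=\tau/m\le1$ be the sketch percentage.

A \emph{uniform} sketch selects a uniformly random set of $\tau$ coordinates. A \emph{Gaussian} sketch has independent standard normal entries. Sketches are independent across rounds. In both cases, the orthogonal projector $\bPi_t$ onto the range of $\bS_t$ satisfies $\E[\bPi_t]=\rho\bI$.

The optimal ratio in the table above is the infimum of the numbers $K$ with the following property. For every $\bA$ of condition number at most $\kappa$, some algorithm has $\E[\R(T)]\le KV_T$ (respectively, $KQ_T$) for all $T$ and all root sequences.

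Norms are Euclidean or spectral. We write $\clip_r$ for the projection onto the centered ball of radius $r$. For $a>0$, $\lceil a\rceil_2$ is the least element of $2^{\mathbb Z}$ that is at least $a$, and $\lceil0\rceil_2=0$. Constants may change from line to line.

\subsection{Assumptions}

\begin{assumption}\label{ass:lip}
The map $h$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:newton}
There are known $\gamma\in[0,1)$, $\kappa\ge1$ and matrices $\bB(\xx)\in\mathbb R^{n\times m}$ such that, for all $\xx$ and $t\ge1$,
\[
L\norm{\bB(\xx)}\le\kappa,\qquad
\norm{\xx-\bB(\xx)\bF_t(\xx)-\xx_t^*}\le\gamma\norm{\xx-\xx_t^*}.
\]
\end{assumption}

When $\bB$ is the inverse Jacobian, the second inequality is the quasar-convexity assumption of~\cite{OSNR} for the \emph{unsketched} step, with $\gamma=\sqrt{1-\mu}$. An invertible affine system satisfies both assumptions with $\bB=\bA^{-1}$, $\gamma=0$, and $\kappa$ its condition number. So does $h(\xx)=\bA(\xx+\phi(\xx))$ for any $\gamma$-Lipschitz map $\phi$, with the same $\bB$ and with $\kappa$ doubled.

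\section{The Pooled Newton-Raphson Step}\label{sec:step}

The step holds the decision fixed, estimates an average of $\bb_t$ over many rounds, and applies $\bB$ to the estimated residual. Replacing $\bb_t$ by a true average over time costs only the drift. Any other error can be amplified by $\kappa$, so the estimate must be almost unbiased. Throughout Sections~\ref{sec:step} and~\ref{sec:algo}, we set $\xx_t^*=\xx_T^*$ for $t>T$.

\subsection{Estimating the Right-Hand Side}

We maintain a running estimate and its error,
\begin{equation}\label{eq:table}
\zz_1=h(\xx_0),\qquad \zz_{t+1}=\zz_t+\bPi_t\rr_t,\qquad \rr_t=\bb_t-\zz_t .
\end{equation}
The vector $\bPi_t\rr_t$ is observable. For $t\ge2$ we have $\rr_t=(\bI-\bPi_{t-1})\rr_{t-1}+\bb_t-\bb_{t-1}$. Minkowski's inequality and Assumption~\ref{ass:lip} give, for both kinds of sketch,
\begin{equation}\label{eq:u}
\big(\E\norm{\rr_t}^2\big)^{1/2}\le Lu_t,\qquad
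u_t=\sum_{i=1}^t(1-\rho)^{(t-i)/2}\delta_i,\qquad
\sum_{t\ge1}u_t\le\frac{2V_T}\rho .
\end{equation}

For uniform sketches, set $\widehat\bb_t=\zz_t+\bD_t\rr_t$ and group the rounds into \emph{blocks} of length $\ell$, in one of two ways.
\begin{itemize}
\item \emph{Plain sampling:} $\bD_t=\bPi_t/\rho$ and $\ell=\lceil1/\rho\rceil$.
\item \emph{Halved sampling}, available when $\rho\ge1/2$: $\ell=1$, and $\bD_t$ is twice the projector onto a uniformly random subset of the sampled coordinates. The size of this subset is $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ with equal probability.
\end{itemize}
Let $\mathbf e_j$ be the average of $\widehat\bb_t-\bb_t$ over block $j$, let $\sigma_j=(\E\norm{\mathbf e_j}^2)^{1/2}/L$, and let $v_j$ be the sum of $\delta_t$ over block $j$.

\begin{lem}\label{lem:noise}
Under Assumption~\ref{ass:lip}, the $\mathbf e_j$ are martingale differences and
\[
\sum_j\sigma_j\le5V_T,\qquad \sum_j\sigma_j^2\le25\,\ell\sum_t\delta_t^2 .
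\]
Under halved sampling, $\mathbf e_j$ and $-\mathbf e_j$ have the same law given the past.
\end{lem}

\begin{pf}
We have $\widehat\bb_t-\bb_t=(\bD_t-\bI)\rr_t$, where $\rr_t$ is determined by the past and $\E[\bD_t]=\bI$. Under halved sampling, the retained set has the same law as its complement. Hence $\bD_t-\bI$ is a diagonal matrix of signs with a symmetric law.

For both samplings, the conditional second moment of $(\bD_t-\bI)\rr_t$ is at most $\ell\norm{\rr_t}^2$. By~\eqref{eq:u}, $\sigma_j$ is at most the largest $u_t$ in block $j$. Since $(1-\rho)^\ell\le1/2$,
\[
\sigma_j\le v_j+\sum_{i<j}2^{-(j-i-1)/2}v_i .
\]
The coefficients sum to less than $5$. The claims follow from Young's convolution inequality and $\sum_jv_j^2\le\ell\sum_t\delta_t^2$. \hfill$\square$
\end{pf}

\subsection{The Clipped Mean}

If the drift comes in bursts, a few $\sigma_j$ can dominate and averaging gains nothing. We therefore clip. The clipping radius must be learned from the same data, which the next lemma permits.

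\begin{lem}\label{lem:scale}
Let $\mathbf M(r)$, $r\in2^{\mathbb Z}\cup\{0\}$, be random vectors with $\E\norm{\mathbf M(r)}^2\le ar$. Let $s$ be any random element of $2^{\mathbb Z}\cup\{0\}$ with $\E[s^2]\le S^2$. Then $\E\norm{\mathbf M(s)}\le7\sqrt{aS}$.
\end{lem}

\begin{pf}
By the Cauchy-Schwarz and Markov inequalities,
\[
\E\norm{\mathbf M(s)}\le\sum_{r\in2^{\mathbb Z}}\sqrt{ar}\,\min\{1,S/r\}\le\frac{2\sqrt{aS}}{1-2^{-1/2}}\le7\sqrt{aS}.\quad\square
\]
\end{pf}

Fix $\theta\in(0,1/8]$ and an integer $J\ge1$, and define
\[
\psi_s=\frac1J\sum_{l=0}^{J-1}\clip_{2^ls}.
\]
This map is odd and is the identity on the ball of radius $s$. Both $\psi_s$ and $\mathrm{id}-\psi_s$ are $1$-Lipschitz, because this holds for every projection onto a convex set. Given vectors $\bY_1,\dots,\bY_W$, let
\[
\bar y=\frac1W\sum_j\norm{\bY_j},\qquad s=\lceil2\bar y/\theta\rceil_2,\qquad
\Psi_r(\cc)=\frac1W\sum_j\psi_r(\bY_j-\cc).
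\]
The \emph{clipped mean} $\widehat\cc$ is obtained by applying the map $\cc\mapsto\cc+\Psi_s(\cc)$ a total of $2+\lceil\log_2W\rceil$ times, starting from $\mathbf 0$.

\begin{lem}\label{lem:clip}
Let $\bY_j=\cc^\circ+\mathbf a_j+\bN_j$, where $\cc^\circ$ is deterministic, $\norm{\mathbf a_j}\le a$ for a constant $a$, and the $\bN_j$ are martingale differences. Let
\[
\bar\sigma=\frac1W\sum_j\big(\E\norm{\bN_j}^2\big)^{1/2},\qquad \eta_0=(2^{J-1}/W)^{1/2},
\]
and suppose $\eta_0\le1$. Then
\[
\E\norm{\widehat\cc-\cc^\circ}\le a+6\theta\big(a+\norm{\cc^\circ}\big)+90\,\theta^{-2}\eta\bar\sigma
\]
with $\eta=\eta_0+1/J$. If the $\bN_j$ are conditionally symmetric, one may take $\eta=\eta_0$.
\end{lem}

\begin{pf}
\emph{Step 1: the iteration.}
At most $\theta W$ indices have $\norm{\bY_j}>s/2$. For every other index, $\cc+\psi_s(\bY_j-\cc)=\bY_j$ whenever $\norm\cc\le s/2$. For the exceptional indices, this expression is $1$-Lipschitz in $\cc$. The iterated map is therefore $\theta$-Lipschitz on the ball of radius $s/2$.

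It sends $\mathbf 0$ to a point of norm at most $\bar y\le\theta s/2$, so it maps this ball into itself. Its fixed point $\cc_\infty$ in the ball satisfies
\begin{equation}\label{eq:fixed}
\norm{\cc_\infty}\le\frac{\bar y}{1-\theta},\qquad \norm{\widehat\cc-\cc_\infty}\le\frac{\theta\bar y}W .
\end{equation}

\emph{Step 2: reduction to the point $\cc^\circ$.}
Let $s'=s$ if $\norm{\cc^\circ}\le s/2$, and $s'=\lceil\norm{\cc^\circ}\rceil_2$ otherwise. In the first case, the contraction property gives $\norm{\cc_\infty-\cc^\circ}\le\norm{\Psi_{s'}(\cc^\circ)}/(1-\theta)$.

In the second case, $\bar y\le\theta\norm{\cc^\circ}$, so~\eqref{eq:fixed} gives $\norm{\cc_\infty-\cc^\circ}\le\norm{\cc^\circ}/(1-\theta)$. Also $\psi_{s'}(-\cc^\circ)=-\cc^\circ$, so $\norm{\Psi_{s'}(\cc^\circ)}\ge\norm{\cc^\circ}-\bar y\ge(1-\theta)\norm{\cc^\circ}$.

As $(1-\theta)^{-2}\le1+3\theta$, both cases yield
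\begin{equation}\label{eq:reduce}
\norm{\cc_\infty-\cc^\circ}\le(1+3\theta)\Big(a+\Big\|\frac1W\sum_j\psi_{s'}(\bN_j)\Big\|\Big).
\end{equation}

\emph{Step 3: bias.}
For a deterministic $r$, let $\bm\beta_j(r)$ be the conditional mean of $\psi_r(\bN_j)$. It vanishes in the symmetric case. In general, let $\varsigma_j^2$ be the conditional second moment of $\bN_j$. Since $\bN_j$ is centered and $\norm{\yy-\clip_r\yy}\le\norm\yy^2/r$, the conditional mean of $\clip_r\bN_j$ has norm at most $\min\{r,\varsigma_j^2/r\}$.

These bounds sum to at most $4\varsigma_j$ over $r\in2^{\mathbb Z}$. Thus $\norm{\bm\beta_j(r)}\le4\varsigma_j/J$ for all such $r$ simultaneously, and
\[
\E\Big\|\frac1W\sum_j\bm\beta_j(s')\Big\|\le\frac{4\bar\sigma}J .
\]

\emph{Step 4: fluctuation.}
Let $\mathbf M(r)=W^{-1}\sum_j(\psi_r(\bN_j)-\bm\beta_j(r))$. From $\norm{\psi_r(\yy)}^2\le2^{J-1}r\norm\yy$ we get $\E\norm{\mathbf M(r)}^2\le\eta_0^2\bar\sigma r$.

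Put $H=a+\norm{\cc^\circ}$. Both $\bar y$ and $\theta s'/4$ are at most $H+W^{-1}\sum_j\norm{\bN_j}$, whose root mean square is at most $H+\bar\sigma$. Lemma~\ref{lem:scale} gives
\[
\E\norm{\mathbf M(s')}\le14\eta_0\sqrt{\bar\sigma(H+\bar\sigma)/\theta}\le\theta H+63\,\theta^{-2}\eta_0\bar\sigma ,
\]
where we used $14\sqrt{xy}\le x+49y$ and $\eta_0\le1$. Substituting Steps 3 and 4 in~\eqref{eq:reduce}, and adding $\theta(H+\bar\sigma)/W$ from~\eqref{eq:fixed}, proves the lemma. \hfill$\square$
\end{pf}

With half of the equations, the noise can be made symmetric and clipping causes no bias. With fewer, averaging over $J$ radii reduces the bias by a factor of order $J$.

\section{Algorithms}\label{sec:algo}

Algorithm~\ref{alg:main} is the pooled online sketched Newton-Raphson method (\texttt{P-OSNR}). It has three variants for uniform sketches.
\begin{itemize}
\item[(H)] Halved sampling and the clipped mean with $J=1$.
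\item[(M)] Plain sampling and the clipped mean with $J=1+\lfloor\frac13\log_2\kappa\rfloor$.
\item[(A)] Plain sampling and the arithmetic mean.
\end{itemize}
None of them needs to know $T$ or the size of the drift.

\begin{algorithm}[h!]
\caption{Pooled online sketched Newton-Raphson (\texttt{P-OSNR})}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $\xx^{(0)}=\xx_0$, $W=\lceil\kappa^{2/3}\rceil$, $\theta=(1-\gamma)/24$.
\FOR{epochs $k=0,1,2,\dots$}
\STATE Play $\xx^{(k)}$ for $W$ blocks. In each round, form $\widehat\bb_t$ and update $\zz_t$ by~\eqref{eq:table}.
\STATE For each of these blocks, set $\bY_j=\bB(\xx^{(k)})\big(\ell^{-1}\sum_{t\in\text{block }j}\widehat\bb_t-h(\xx^{(k)})\big)$.
\STATE Compute the clipped or arithmetic mean $\widehat\cc$ of the $\bY_j$.
\STATE Set $\xx^{(k+1)}=\xx^{(k)}+\widehat\cc$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each epoch evaluates $h$ and $\bB$ once, so an affine system needs one inversion in total. The remaining work averages $\mathcal O(m+n\tau+(n+\log2\kappa)\log2\kappa)$ operations per round.

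\subsection{Online Root-finding with Uniform Sketches}

\begin{theorem}\label{thm:upper}
Consider~\eqref{eq:model} under Assumptions~\ref{ass:lip} and~\ref{ass:newton}, with uniform sketches. There is an absolute constant $C$ such that, for every $T$ and every root sequence fixed in advance, Algorithm~\ref{alg:main} satisfies
\[
\E[\R(T)]\le\frac C{(1-\gamma)^3}\times
\begin{cases}
\kappa^{2/3}\,V_T&\text{in variant (H), if }\tau\ge m/2,\\[2pt]
\dfrac m\tau\,\dfrac{\kappa}{\log2\kappa}\,V_T&\text{in variant (M)},\\[8pt]
\dfrac m\tau\,\kappa^{2/3}\,Q_T&\text{in variant (A)}.
\end{cases}
\]
\end{theorem}

\begin{pf}
Let $t_k=kW\ell$, so that epoch $k$ consists of rounds $t_k+1,\dots,t_{k+1}$. Let $V^{(k)}$ be the sum of $\delta_t$ over this epoch, and let $\Delta_k=\|\xx^{(k)}-\xx_{t_k}^*\|$. Then $\Delta_0=0$ and
\begin{equation}\label{eq:epochs}
\R(T)\le W\ell\Big(V_T+\sum_{k:\,t_k<T}\Delta_k\Big).
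\end{equation}
Fix $k$, and write $\bB=\bB(\xx^{(k)})$ and $\cc^\circ=\xx_{t_k}^*-\xx^{(k)}$. For every round $t$ of the epoch, Assumption~\ref{ass:newton} gives
\begin{equation}\label{eq:centre}
\big\|\bB\big(\bb_t-h(\xx^{(k)})\big)-\cc^\circ\big\|\le a:=\gamma\Delta_k+2V^{(k)}.
\end{equation}
Thus $\bY_j=\cc^\circ+\mathbf a_j+\bB\mathbf e_j$ with $\norm{\mathbf a_j}\le a$. Moreover, $\Delta_{k+1}\le\norm{\widehat\cc-\cc^\circ}+V^{(k)}$.

For (H) and (M), apply Lemma~\ref{lem:clip} conditionally on the history before the epoch. Our choice of $\theta$ gives $6\theta(a+\norm{\cc^\circ})\le\frac{1-\gamma}2(\Delta_k+V^{(k)})$. Taking expectations and using Jensen's inequality,
\[
\E[\Delta_{k+1}]\le\frac{1+\gamma}2\E[\Delta_k]+4V^{(k)}+\frac{90\eta\kappa}{\theta^2W}\sum_{j\in\text{epoch }k}\sigma_j .
\]
Summing over $k$ and using Lemma~\ref{lem:noise} and~\eqref{eq:epochs}, we obtain
\[
\E[\R(T)]\le C(1-\gamma)^{-3}\,\ell\,(W+\eta\kappa)\,V_T .
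\]
In (H), $\ell=1$ and $\eta\le\kappa^{-1/3}$. In (M), $\ell\le2m/\tau$ and $\eta\le\kappa^{-1/6}+1/J\le C/\log2\kappa$. This proves the first two bounds.

For (A), orthogonality of martingale differences gives
\[
\E[\Delta_{k+1}]\le\gamma\E[\Delta_k]+3V^{(k)}+\frac\kappa W\Big(\sum_{j\in\text{epoch }k}\sigma_j^2\Big)^{1/2}.
\]
At most $T/(W\ell)$ epochs are completed before time $T$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:noise}, the last terms for these epochs sum to at most $5\kappa W^{-3/2}Q_T\le5Q_T$. Now~\eqref{eq:epochs} gives $\E[\R(T)]\le9W\ell Q_T/(1-\gamma)$. \hfill$\square$
\end{pf}

\subsection{Online Root-finding with Gaussian Sketches}

For Gaussian sketches, clipping a measurement shrinks its mean without changing its direction. The shrinkage can be estimated without bias, at every sketch size.

Variant (G) uses epochs of $W\ell$ rounds, with $\ell=\lceil1/\rho\rceil$, and the update~\eqref{eq:table}. List the $P=W\ell\tau$ sketch columns of an epoch in order as $\mathbf g_1,\dots,\mathbf g_P$. Let $t(i)$ be the round of $\mathbf g_i$, and let $y_i=\mathbf g_i^\top\rr_{t(i)}$, which is observable. Define
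\[
s=\Big\lceil\frac2P\sum_i|y_i|\Big\rceil_2,\qquad I=\{i:|y_i|\le s\},
\]
\[
\widehat\bb=\frac1{|I|}\Big(\sum_{i\in I}\zz_{t(i)}+\sum_{i=1}^P\mathbf g_i\clip_s(y_i)\Big).
\]
By Markov's inequality, $|I|\ge P/2$. The next decision is
\[
\xx^{(k+1)}=\xx^{(k)}+\bB(\xx^{(k)})\big(\widehat\bb-h(\xx^{(k)})\big).
\]

\begin{theorem}\label{thm:gauss}
Consider~\eqref{eq:model} under Assumptions~\ref{ass:lip} and~\ref{ass:newton}, with Gaussian sketches of any size $\tau\le m$. For every $T$ and every root sequence fixed in advance, variant (G) satisfies
\[
\E[\R(T)]\le\frac C{1-\gamma}\,\frac m\tau\,\kappa^{2/3}\,V_T .
\]
\end{theorem}

\begin{pf}
Let $\bm\zeta_i(r)=\mathbf g_i\clip_r(y_i)-\one_{\{|y_i|\le r\}}\rr_{t(i)}$ and $\mathbf M(r)=P^{-1}\sum_i\bm\zeta_i(r)$. Then
\[
\widehat\bb=\frac1{|I|}\sum_{i\in I}\bb_{t(i)}+\frac P{|I|}\mathbf M(s).
\]
The first term is a convex combination of right-hand sides of the epoch. By~\eqref{eq:centre},
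\begin{equation}\label{eq:gaussrec}
\Delta_{k+1}\le\gamma\Delta_k+3V^{(k)}+\frac{2\kappa}L\norm{\mathbf M(s)}.
\end{equation}

Let $\mathbf g$ be standard Gaussian and $y=\mathbf g^\top\rr$ for a fixed $\rr$. Gaussian integration by parts~\cite{Stein} gives $\E[\mathbf g\clip_r(y)]=\rr\Pr(|y|\le r)$. Hence, for fixed $r$, the $\bm\zeta_i(r)$ are martingale differences. Furthermore,
\[
\E\big[\norm{\mathbf g}^2\clip_r(y)^2\big]\le r\,\E\big[\norm{\mathbf g}^2|y|\big]\le2mr\norm\rr,
\qquad \norm\rr^2\Pr(|y|\le r)\le r\norm\rr .
\]
Let $\bar u_k$ be the average of $u_t$ over the epoch. From~\eqref{eq:u} and $P\ge Wm$,
\[
\E\norm{\mathbf M(r)}^2\le6rL\bar u_k/W,\qquad \E[s^2]\le(4L\bar u_k)^2 .
\]
By Lemma~\ref{lem:scale}, the last term of~\eqref{eq:gaussrec} has mean at most $70\kappa\bar u_k/\sqrt W$. By~\eqref{eq:u}, $\sum_k\bar u_k\le2V_T/W$, so these means sum to at most $140V_T$. Summing~\eqref{eq:gaussrec} and using~\eqref{eq:epochs} completes the proof. \hfill$\square$
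\end{pf}

\subsection{Equality-Constrained Online Convex Optimization}

Let $g$ be a known differentiable convex function and $\mathbf E$ a known matrix. Consider
\[
\min_\xx\;g_t(\xx)=g(\xx)-\mathbf p_t^\top\xx\qquad\text{s.t.}\quad\mathbf E\xx=\mathbf d_t .
\]
The optimality conditions have the form~\eqref{eq:model}, with
\[
h(\xx,\bm\lambda)=(\nabla g(\xx)+\mathbf E^\top\bm\lambda,\ \mathbf E\xx),\qquad \bb_t=(\mathbf p_t,\mathbf d_t).
\]

\begin{corollary}
Suppose that this system satisfies Assumptions~\ref{ass:lip} and~\ref{ass:newton}, and that the minimizers lie in a known closed convex set $\mathcal X$ on which every $g_t$ is $L_g$-Lipschitz. Run \texttt{P-OSNR} and play the projection of its primal part onto $\mathcal X$. Let $K$ be the applicable bound of Theorem~\ref{thm:upper} or~\ref{thm:gauss}, evaluated on the primal-dual path. Then the expected dynamic regret is at most $L_gK$, and the expected cumulative violation $\sum_t\norm{\mathbf E\xx_t-\mathbf d_t}$ is at most $\norm{\mathbf E}K$.
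\end{corollary}

\begin{pf}
The projection does not increase the distance to the minimizer, and it does not change the observation $\bS_t^\top\bb_t$. The excess loss and the violation in a round are at most $L_g$ and $\norm{\mathbf E}$ times that distance. \hfill$\square$
\end{pf}

\section{Lower Bounds}\label{sec:lower}

In Sections~\ref{ssec:osnr}--\ref{ssec:burst}, $m=n\ge2$, $\xx_0=\mathbf 0$, and $h(\xx)=\bA\xx$ with $\bA$ symmetric positive definite of condition number $\kappa$. Each $\bF_t$ is then the gradient of a strongly convex quadratic. All lower bounds concern the tracking regret, not the cumulative residual $\sum_t\norm{\bF_t(\xx_t)}$.

\subsection{The Regret of \texttt{OSNR}}\label{ssec:osnr}

\begin{proposition}\label{prop:osnr}
Let $\uu=\one/\sqrt n$, $\bA=\bI-(1-1/\kappa)\uu\uu^\top$ and $\xx_t^*=t\uu$. With uniform sketches, \texttt{OSNR} has
\[
\liminf_{T\to\infty}\frac{\E[\R(T)]}{V_T}\ge1+\kappa^2\,\frac{n-\tau}\tau .
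\]
\end{proposition}

\begin{pf}
The update is $\xx_{t+1}=\xx_t-\bP_t(\xx_t-\xx_t^*)$, where $\bP_t$ projects onto the span of the sampled rows of $\bA$. If $I$ is the set of these rows, then
\[
\uu^\top\bP_t\uu=\kappa^{-2}\uu_I^\top\big(\bI-(1-\kappa^{-2})\uu_I\uu_I^\top\big)^{-1}\uu_I=\frac\rho{\rho+\kappa^2(1-\rho)}=:\mu .
\]
The matrix $\E[\bP_t]$ commutes with permutations, so $\E[\bP_t]\uu=\mu\uu$. The numbers $e_t=\uu^\top\E[\xx_t^*-\xx_t]$ satisfy $e_{t+1}=(1-\mu)e_t+1$ and tend to $1/\mu$. Finally, $\E\norm{\xx_t-\xx_t^*}\ge e_t$ and $V_T=T$. \hfill$\square$
\end{pf}

\subsection{Steady Drift}

The next two theorems use random root sequences, independent of the sketches. The algorithm may know their law. Averaging over the sequence turns them into the worst-case bounds of the introduction.

We hide a slow motion along poorly conditioned directions behind a fast motion along the others. This needs a large subspace without nearly sparse vectors, as in~\cite{Kashin}. We include the standard argument.

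\begin{lem}\label{lem:spread}
Let $\alpha\in(0,1/2]$, $k=\lceil\alpha n\rceil$ and $d=\max\{1,\lfloor k/2\rfloor\}$. There are $\epsilon>0$, depending only on $\alpha$, and a $d$-dimensional subspace $\mathcal W\subset\mathbb R^n$ such that $\norm{\ww_I}\ge\epsilon\norm\ww$ for all $\ww\in\mathcal W$ and all sets $I$ of $k$ coordinates.
\end{lem}

\begin{pf}
If $k=1$, the span of $\one$ works for $\epsilon\le\sqrt\alpha$. Otherwise, let $\bG$ be an $n\times d$ standard Gaussian matrix. Since $\E\norm\bG\le2\sqrt n$, we have $\norm\bG\le4\sqrt n$ with probability at least $1/2$.

For a fixed unit vector $\mathbf v$ and a fixed $I$, bounding the Gaussian density by its maximum gives
\[
\Pr\big(\norm{(\bG\mathbf v)_I}\le8\epsilon\sqrt n\big)\le(14\epsilon/\sqrt\alpha)^k .
\]
There are at most $2^{k/\alpha}$ sets $I$, and the unit sphere has an $\epsilon$-net of at most $(3/\epsilon)^{k/2}$ points. For small $\epsilon$, the union bound is below $1/2$. Thus some $\bG$ satisfies $\norm{(\bG\mathbf v)_I}\ge4\epsilon\sqrt n\ge\epsilon\norm{\bG\mathbf v}$ for all unit $\mathbf v$ and all $I$. Take its range. \hfill$\square$
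\end{pf}

\begin{theorem}\label{thm:steady}
Let $\alpha\in(0,1/2]$, $1\le\tau\le(1-\alpha)n$ and $\kappa\ge1$. There are a matrix $\bA$ of condition number $\kappa$ and a random root sequence such that, for arbitrarily large $T$, every algorithm has
\[
\E[\R(T)]\ge c_\alpha\,\frac n\tau\,\kappa^{2/3}\,\E[Q_T]>0 .
\]
This holds for uniform sketches, and even if the algorithm chooses its $\tau$ rows adaptively. It holds for Gaussian sketches if $n\ge4/\alpha$.
\end{theorem}

\begin{pf}
Take $k$, $d$ and $\mathcal W$ from Lemma~\ref{lem:spread}, and note that $\alpha n/3\le d<n$. Let the columns of $\bU$ be an orthonormal basis of $\mathcal W$, and put
\[
\bP=\bI-\bU\bU^\top,\qquad\bA=\bP+\kappa^{-1}\bU\bU^\top,
\]
\[
W=\lceil\kappa^{2/3}\rceil,\qquad\ell=\max\{1,\lfloor n/(4\tau)\rfloor\}.
\]

\emph{The sequence.}
It consists of independent episodes of $2W\ell$ rounds, each starting and ending at $\mathbf 0$. In one episode, draw independently $\ww\sim\mathcal N(\mathbf 0,W^2\bI_d/d)$ and $\bm\xi_j\sim\mathcal N(\mathbf 0,\bP/n)$ for $0<j<2W$. Set $\bm\xi_0=\bm\xi_{2W}=\mathbf 0$ and
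\[
\xx_{j\ell}^*=a_j\bU\ww+\bm\xi_j,\qquad a_j=\min\{j,2W-j\}/W .
\]
Interpolate linearly between these times. Then $\E[\delta_t^2]\le3/\ell^2$, so $\E[Q_T]\le\sqrt3\,T/\ell$ when $T$ is a multiple of $2W\ell$.

\emph{The posterior.}
Each $\bb_t$ is a convex combination of at most two of the vectors $\yy_j=a_j\bU\ww/\kappa+\bm\xi_j$. We help the algorithm by revealing $\bS_t^\top\yy_j$ for every $\yy_j$ with a positive weight. Each $\yy_j$ is then measured along $p_j\le(2\ell-1)\tau\le(1-\alpha)n$ distinct vectors. In particular, $n-p_j\ge k$. Let these vectors be the columns of $\bG_j$.

Each measurement is linear and is chosen using only earlier answers and independent randomness. Given all observations, the joint posterior is therefore the Gaussian prior conditioned on the observed linear equations. The posterior of $\ww$ is Gaussian with inverse covariance
\[
\bm\Lambda=\frac d{W^2}\bI_d+\frac n{\kappa^2}\sum_{0<j<2W}a_j^2\,\mathbf H_j,\qquad
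\mathbf H_j=\bU^\top\bG_j(\bG_j^\top\bP\bG_j)^{-1}\bG_j^\top\bU .
\]

For row measurements, Lemma~\ref{lem:spread} gives $\|\bG_j^\top\bU\|^2\le1-\epsilon^2$. Hence $\bG_j^\top\bP\bG_j\succeq\epsilon^2\bI$ and $\tr\mathbf H_j\le d/\epsilon^2$.

For Gaussian sketches, $\bU^\top\bG_j$ is independent of $\bP\bG_j$. The formula for the mean of an inverse Wishart matrix gives
\[
\E[\tr\mathbf H_j]=\frac{d\,p_j}{n-d-p_j-1}\le\frac{4d}\alpha ,
\]
because $k\ge4$ makes the denominator at least $k/4$.

In both cases, $n\le3d/\alpha$ and $W^3\le8\kappa^2$ imply $\E[\tr\bm\Lambda]\le C_\alpha d^2/W^2$.

\emph{The regret.}
For a Gaussian vector with covariance $\bm\Sigma$, the expected distance to a point is smallest at the mean. By Jensen's inequality applied to the absolute values of the coordinates, it is at least $(2\tr\bm\Sigma/\pi)^{1/2}$. Since $\tr\bm\Lambda^{-1}\ge d^2/\tr\bm\Lambda$, every estimate $\widehat\ww$ satisfies
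\[
\E\norm{\widehat\ww-\ww}\ge\sqrt{2/\pi}\;d\,\big(\E[\tr\bm\Lambda]\big)^{-1/2}\ge c_\alpha W .
\]
In at least half of the rounds, $\bU^\top\xx_t^*=a\ww$ with a deterministic $a\ge1/2$. Taking $\widehat\ww=\bU^\top\xx_t/a$ in those rounds gives $\E[\R(T)]\ge c_\alpha WT$. As $\ell\ge n/(8\tau)$, the theorem follows. \hfill$\square$
\end{pf}

Because $V_T\le Q_T$, this gives the first, third and fourth lower bounds in the table. Choosing $\alpha=1/n$ covers uniform sketches of every size $\tau<n$.

\subsection{Fewer Than Half of the Equations}\label{ssec:burst}

We now construct two laws whose coordinate sums are nearly constant and differ by one, although their low-dimensional marginals almost coincide. For signed measures on $\mathbb R^q$, write $\omega\equiv_k\nu$ if their marginals agree on every set of $k$ coordinates. Let $\omega_j$ be the image of $\omega$ under $\yy\mapsto2^j\yy$. Let $\omega^\pm$ be its positive and negative parts, and $|\omega|$ the sum of their masses.

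\begin{lem}\label{lem:hide}
Let $k\ge1$ and $q\ge2k+1$. There are signed measures $\omega$ and $\nu$ on $\{0,\pm1,\pm2\}^q$ such that $\nu$ is supported on $\{\one^\top\yy=0\}$ and
\[
\int\one^\top\yy\,\mathrm d\omega=1,\qquad \nu\equiv_k2\omega-\omega_1 .
\]
If $q\ge3k$, one can ensure that $|\omega|,|\nu|\le2^{k+2}$.
\end{lem}

\begin{pf}
Let $\nn=(n_1,n_{-1},n_2,n_{-2})$ be non-negative integers with sum $|\nn|\le q$. Let $\pi_\nn$ be the uniform law on the vectors with $n_x$ entries equal to $x$ and all other entries zero. The $\pi_\nn$-probability of a given pattern on $k$ given coordinates is a product of falling factorials of the $n_x$ and of $q-|\nn|$, divided by $q(q-1)\cdots(q-k+1)$. It is thus a polynomial $p(\nn)$ of degree at most $k$.

Set $\beta_i=(-1)^{i+1}\binom ki/i$ for $1\le i\le k$, and $\beta_0=-\sum_{i\ge1}\beta_i$. For a univariate polynomial $f$ of degree at most $k$, the $k$th difference of $(f(x)-f(0))/x$ vanishes. This gives $\sum_i\beta_if(i)=f'(0)$. Define
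\[
\omega=\sum_{i=0}^k\beta_i\,\pi_{(i,0,0,0)} .
\]
Then $\int\one^\top\yy\,\mathrm d\omega=1$ and $|\omega|\le2^{k+1}$. The mass that $2\omega-\omega_1$ gives to a pattern is the derivative of $p$ at $\mathbf 0$ in the direction $(2,0,-1,0)$. This direction lies in the hyperplane
\[
\mathcal H=\{\nn\in\mathbb R^4:\ n_1-n_{-1}+2n_2-2n_{-2}=0\}.
\]
Let $\mathcal P$ be the set of non-negative integer points of $\mathcal H$ with $|\nn|\le q$. For $\nn\in\mathcal P$, the law $\pi_\nn$ is supported on $\{\one^\top\yy=0\}$.

We claim that a polynomial of degree at most $k$ on $\mathcal H$ that vanishes on $\mathcal P$ is zero. Slice $\mathcal H$ by the value of $c=n_{-2}-n_2$. For an integer $c$, the slice contains the points
\[
(a+2c,\,a,\,b,\,b+c)\ \text{ if }c\ge0,\qquad (a,\,a+2|c|,\,b+|c|,\,b)\ \text{ if }c<0,
\]
where $a,b$ are non-negative integers. These points have $|\nn|=2(a+b)+3|c|$.

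Enumerate the integers as $c_0,c_1,c_2,\ldots=0,1,-1,2,-2,\ldots$, so that $3|c_i|\le2i+1$. As $q\ge2k+1$, for $0\le i\le k$ the set $\mathcal P$ contains the triangle $a+b\le k-i$ of the slice $c=c_i$. A bivariate polynomial of degree at most $k-i$ that vanishes on this triangle is zero.

Our polynomial is therefore divisible by $c-c_0$. The quotient has degree at most $k-1$ and vanishes on the remaining triangles, so it is divisible by $c-c_1$, and so on. We obtain $k+1$ distinct linear factors, which proves the claim.

By the claim, every linear functional on these polynomials is a combination of evaluations on $\mathcal P$. Write the directional derivative above as $p\mapsto\sum_{\nn\in\mathcal P}\alpha_\nn p(\nn)$, and take $\nu=\sum_{\nn\in\mathcal P}\alpha_\nn\pi_\nn$.

If $q\ge3k$, the identity $(2,0,-1,0)=(2,0,0,1)-(0,0,1,1)$ gives the explicit choice
\[
\nu=\sum_{i=0}^k\beta_i\big(\pi_{(2i,0,0,i)}-\pi_{(0,0,i,i)}\big),
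\]
for which $|\nu|\le2^{k+2}$. \hfill$\square$
\end{pf}

\begin{theorem}\label{thm:burst}
Let $1\le\tau<n/2$ and $\kappa\ge1$. In each case below, there are a matrix $\bA$ of condition number $\kappa$ and a random root sequence such that, for arbitrarily large $T$, every algorithm has $\E[\R(T)]\ge K\,\E[V_T]>0$.
\begin{itemize}
\item[(a)] For uniform sketches, and even for adaptively chosen rows, $K=c_\tau\kappa/\log2\kappa$.
\item[(b)] For uniform sketches with $\tau/n\le2^{-3-2/\varepsilon}$, where $\varepsilon\in(0,1)$, $K=c_\varepsilon(n/\tau)\kappa^{1-\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{pf}
The integers $k$, $q$ and $\ell$, with $2k+1\le q\le n$, are chosen in Step 4. Take $\omega$ and $\nu$ from Lemma~\ref{lem:hide}, and let $M\ge1$ bound $|\omega|$ and $|\nu|$. Put $N=\lceil\kappa\rceil$ and $J=\lceil2\log_2(16qMN)\rceil$.

\emph{Step 1: two laws.}
Dilating the identity of Lemma~\ref{lem:hide} and telescoping gives
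\[
\sum_{j=-J}^{J-1}2^{-j-1}\nu_j\equiv_k2^J\omega_{-J}-2^{-J}\omega_J .
\]
Define the finite positive measures
\[
\lambda^\pm=2^J\omega_{-J}^\pm+\sum_{j=-J}^{J-1}2^{-j-1}\nu_j^\mp .
\]
Then $\lambda^++2^{-J}\omega_J^-\equiv_k\lambda^-+2^{-J}\omega_J^+$. Let $\bY^\pm$ be the sum of the points of a Poisson process with intensity $\lambda^\pm$. These vectors have three properties.

First, on any $k$ coordinates, their laws are within total variation distance $M2^{-J}\le1/(4N)$. Indeed, adding independent Poisson points with intensities $2^{-J}\omega_J^\mp$ makes the projected intensities equal. The total intensity added is at most $M2^{-J}$.

Second,
\[
\E\norm{\bY^\pm}\le\int\norm\yy\,\mathrm d\lambda^\pm\le2\sqrt q\,M(J+1).
\]

Third, only the term $2^J\omega_{-J}^\pm$ contributes to $\one^\top\bY^\pm$. Hence the means $m_\pm=\E[\one^\top\bY^\pm]$ satisfy $m_+-m_-=1$ and $|m_\pm|\le2qM$. The variances are at most $4q^2M2^{-J}\le(8N)^{-2}$.

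\emph{Step 2: the sequence.}
Embed $\mathbb R^q$ as the first $q$ coordinates of $\mathbb R^n$. Let $\uu=\one_q/\sqrt q$ and $\bA=\bI-(1-1/\kappa)\uu\uu^\top$, so that
\[
\xx_t^*=\bb_t+(\kappa-1)(\uu^\top\bb_t)\,\uu .
\]
The sequence consists of independent episodes of $N+1$ blocks of $\ell$ rounds. Each episode draws one fair sign. In each of its first $N$ blocks, $\bb_t$ is held at a fresh copy of $\bY^\pm$ with that sign. In the last block, $\bb_t=\mathbf 0$. The expected path length of an episode is at most
\begin{equation}\label{eq:path}
4N\sqrt q\,M(J+1)+\frac\kappa{\sqrt q}\Big(4qM+\frac14\Big)\le9\sqrt q\,MN(J+1).
\end{equation}

\emph{Step 3: the regret.}
Suppose that the observations of an episode under the two signs are within total variation distance $1/2$. Then every estimate of $m_\pm$ has expected absolute error at least $1/4$.

In the first $N$ blocks, $\sqrt q\,\uu^\top\xx_t^*/\kappa=\one^\top\bY^\pm$, whose expected distance from $m_\pm$ is at most $1/8$. Using $\sqrt q\,\uu^\top\xx_t/\kappa$ as the estimate, we find
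\[
\E\norm{\xx_t-\xx_t^*}\ge\frac\kappa{8\sqrt q}
\]
in each of these $N\ell$ rounds. With~\eqref{eq:path}, over any whole number of episodes,
\begin{equation}\label{eq:ratio}
\E[\R(T)]\ge\frac{\ell\kappa}{72\,qM(J+1)}\,\E[V_T].
\end{equation}

\emph{Step 4: the parameters.}
For (a), take $\ell=1$, $k=\tau$ and $q=2\tau+1$. Couple the runs under the two signs round by round. As long as they agree, they choose the same rows, and the answers can be coupled to differ with probability at most $1/(4N)$. Thus Step 3 applies. Since $q$ and $M$ depend only on $\tau$,~\eqref{eq:ratio} proves (a).

For (b), let $p=2^{-2/\varepsilon}$ and take
\[
\ell=\Big\lfloor\frac p{8\rho}\Big\rfloor\ge1,\qquad
k=\min\Big\{\tau\ell,\Big\lceil\frac\varepsilon2\log_2(4N)\Big\rceil\Big\},\qquad q=3k\le n .
\]
If $k=\tau\ell$, no block reads more than $k$ rows. Otherwise, a given set of $k+1$ rows is read within one block with probability at most $(\ell\rho)^{k+1}$. This follows from a union bound over the assignments of these rows to rounds. A block therefore reads more than $k$ of the first $q$ rows with probability at most
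\[
8^k(\ell\rho)^{k+1}\le p^k\le\frac1{4N}.
\]
Coupling block by block, with the same sketches, shows that Step 3 applies. Here $M=2^{k+2}\le8(4N)^{\varepsilon/2}$, both $q$ and $J$ are $\mathcal O(\log2\kappa)$, and $\ell\ge pn/(16\tau)$. Now~\eqref{eq:ratio} proves (b). \hfill$\square$
\end{pf}

The construction uses jumps at about $\log\kappa$ scales, each contributing the same amount to the path length. Variant (M) gains its logarithm by clipping at a comparable number of scales.

\subsection{Time-varying Jacobians}

The $\kappa^{2/3}$ bounds for uniform sketches fail if the Jacobian may change arbitrarily and is itself seen only through the sketch. Let $n=2$ and $\tau=1$, and encode the equation $x_1+sx_2/\kappa=b$ by the pair $(s,b)$. Consider two environments, each of which draws one of two systems uniformly and independently in every round:
\[
\{(0,0),(1,0)\}\ \text{or}\ \{(1,1),(2,1)\};\qquad\quad
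\{(0,0),(1,1)\}\ \text{or}\ \{(1,0),(2,1)\}.
\]
The two equations are listed in random order. All condition numbers are at most $7\kappa$.

In both environments, the observed equation is uniform on the same four pairs. The roots are $(0,0)$ or $(1,0)$ in the first, and $(0,\kappa)$ or $(-1,\kappa)$ in the second. Every algorithm therefore has $\E[\R(T)]\ge\kappa T/2$ in one of them, although $V_T\le Q_T\le\sqrt{T(T+\kappa^2)}$.

\section{Conclusion}\label{sec:conc}

For known affine systems with an obliviously drifting right-hand side, we determined how the optimal tracking regret from sketches depends on the condition number. With uniform sketches and fixed $n$ and $\tau<n$, the factor in front of $V_T$ is $\Theta(\kappa^{2/3})$ when at least half of the equations are read, and $\Theta(\kappa/\log\kappa)$ otherwise. With root mean square drift or Gaussian sketches, it is $\Theta((n/\tau)\kappa^{2/3})$, uniformly over $n\ge16$ and $\tau\le3n/4$. The upper bounds extend to nonlinear systems under Assumptions~\ref{ass:lip} and~\ref{ass:newton}.

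One regime is not fully determined. For uniform sketches with a fixed percentage $\rho<1/2$, and $n$ growing arbitrarily fast with $\kappa$, our bounds place the exponent of $\kappa$ between $2/3$ and $1$. They show that it tends to $1$ as $\rho\to0$. Its exact value as a function of $\rho$ remains open.

\end{document}
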